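# Minimax Policy Selection in Large-Scale Factorial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that varies $m$ design factors, each with $d$ levels, must choose among $d^m$ interventions using $N$ experimental observations. Wen, Chen, Sun and Zhang (2026) model the mean outcomes as a tensor of multilinear rank $r$ and incoherence $\mu_0$. They bound simple regret under further assumptions on signal strength and on the accuracy of tensor completion. We remove those assumptions and identify the optimal rate. For fixed $m\ge3$, bounded means, noise level $\sigma$, $\mu_0\ge4$ and $d\ge(\mu_0r)^m$, the minimax simple regret has order
$$\sigma\sqrt{d\,(\mu_0r)^{m-1}/N},$$
up to a power of $\log(\mu_0r)$, once the budget exceeds a threshold linear in $d$. The upper bound involves no singular value, no condition number and no factor of $\log d$. It is attained by a design that measures every level against adaptively chosen anchor levels. The lower bound holds even for perfectly conditioned tensors, and shows that the degrees of freedom understate the required traffic.

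**Keywords:** factorial experiments; adaptive experimentation; low-rank tensors; simple regret; minimax rates

## 1. Introduction

A checkout page, a promotional bundle or a marketing message is assembled from several components, and each component has many variants. With $m$ factors and $d$ levels per factor there are $d^m$ interventions, often far more than an experiment can test. Only one will be deployed. The natural loss is therefore simple regret, the expected shortfall of the deployed intervention relative to the best one.

Wen et al. (2026) assume that the mean outcomes form an incoherent low-rank tensor. Their design alternates uniform sampling, tensor completion and elimination of factor levels, and it finishes with sequential halving. Their Theorem 1 bounds its simple regret, subject to three limitations.

- It assumes an entrywise tail bound for completion on every subtensor that the design visits. The algorithms cited for this bound need $N\gg d^{m/2}$ and a strong signal.
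- It deteriorates as the smallest singular value of those subtensors shrinks.
- It treats the rank $r$, the incoherence $\mu_0$ and the condition number as constants.

This leaves a basic planning question open:

> *How much traffic does policy selection require when low rank and incoherence are the only structural assumptions?*

We make three contributions. Write $\nu=\mu_0r$.

First, we give a design whose simple regret is at most $\sigma\sqrt{(d\nu^{m-1}+\nu^{2m-1})/N}$, up to powers of $\log\nu$ and an exponentially decaying remainder. It needs no assumption on singular values, subtensors or a completion routine. For bounded $\nu$ the rate is $\sigma\sqrt{d/N}$. The bound stated by Wen et al. is never of smaller order than $\sigma d^{(m+1)/4}/\sqrt N$ (Remark 1).

Second, we prove that every adaptive design has worst-case regret of order at least $\sigma\sqrt{d\nu^{m-1}/N}$. The traffic required per level thus grows like $r^{m-1}$, although each level has only $r$ parameters.

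Third, we construct a goodness-of-fit test that certifies predictions from an arbitrarily conditioned tensor of order at least three. Pure noise passes this test at a threshold only logarithmic in the dimension. This is what makes the dependence on rank sharp.

### 1.1 Relationship to Closely Related Literature

One route to policy selection is to complete the tensor and choose its largest entry. Under uniform sampling, entrywise guarantees of order $\sigma\sqrt{d/N}$, up to logarithms, are known for bounded rank, incoherence and condition number (Cai et al. 2022, Wang et al. 2023; see also Ma and Xia 2024). The efficient algorithms require about $d^{m/2}$ observations and a lower bound on the signal-to-noise ratio.

Structured sampling lowers the number of observations. Krishnamurthy and Singh (2013) recover noiseless tensors from a number of adaptive queries linear in $d$. Zhang (2019) observes a core and selected fibers, under rank conditions on their intersections. Luo et al. (2026) obtain nearly linear sample complexity by wedge sampling, for fixed condition number and, with noise, under signal-to-noise conditions. Our guarantee also covers tensors whose latent directions are too weak to be recovered.

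In the bandit literature, Zhou et al. (2020) obtain cumulative regret $\widetilde O(d^{m/2}+d^{(m-1)/2}\sqrt N)$ at fixed rank. For matrices, the largest entry can be identified under a separability assumption (Kveton et al. 2017) or with dependence on the condition number (Stojanovic et al. 2023).

Several of our ingredients are borrowed. The core-and-slices layout is that of cross approximation (Caiafa and Cichocki 2010, Zhang 2019). Random anchors appear in Sam et al. (2023), and data-driven anchors with a more heavily sampled core appear in Stojanovic et al. (2024). We count added anchors with a log-determinant potential (Abbasi-Yadkori et al. 2011, Cohen et al. 2016) and handle data reuse by a leave-one-out argument, as in Abbe et al. (2020). The lower bound uses the averaging method of Auer et al. (2002). The proof of the test draws on the matrix arithmetic–geometric mean inequality (Bhatia and Davis 1993) and on the operator form of weak monotonicity (Lin et al. 2023); we prove the versions we need.

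## 2. Our Solution: Anchor and Then Audit

### 2.1 Decision Objective

Let $\mathcal T\in\mathbb R^{d\times\cdots\times d}$ contain the mean outcomes of the interventions $x\in[d]^m$. A design sequentially tests at most $N$ interventions, possibly with repetition, and then recommends $J_N$. Its simple regret is
$$\mathrm{SReg}_N=\max_x\mathcal T_x-\mathbb E\,\mathcal T_{J_N}.$$

Unless stated otherwise, $m\ge3$. The letters $c,C$ denote positive constants that depend only on $m$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\infty$ for the largest absolute entry.

For a tensor $G$, let $\mathcal M_k(G)$ be its mode-$k$ matricization and $G(a_1,\dots,a_m)$ its multilinear form. Contracting only mode $k$ with $a$ gives the *slice* $G_k(a)$, whose vectorization is $\mathcal M_k(G)^\top a$. The remaining modes keep their labels.

### 2.2 Anchors: From Combinations to Slices

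Choose a short list $S_k$ of anchor levels for each factor. The *core* is the restriction of $\mathcal T$ to $S_1\times\cdots\times S_m$. The *slice of level $(k,i)$* contains the outcomes obtained by combining level $i$ of factor $k$ with the anchors of all other factors.

Under incoherence, about $\nu\log\nu$ random anchors suffice to express every level as a linear combination of anchors, with a weight vector of norm at most one. The core and these weights determine $\mathcal T$. Measuring all slices costs about $md\nu^{m-1}$ observations, which is the budget we aim for.

The difficulty is that the weights must be fitted from noisy slices. In weak directions of the core they cannot be estimated accurately, and the errors of different factors multiply.

### 2.3 A Certificate for Predictions

For a tensor $G$, define
$$\Lambda_k=\big(I+\mathcal M_k(G)\mathcal M_k(G)^\top\big)^{1/2},\qquad q_k(b)=\sum_{j\ne k}\big\|\Lambda_j^{-1}\mathcal M_j(G_k(b))\big\|_F^2. \tag{1}$$
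The quadratic form $q_k(b)$ measures how much information a level with weights $b$ would supply about the other factors if it became an anchor.

**Proposition 1 (Prediction certificate).** *Let $G$ have order $m\ge3$ and side lengths at most $s$, where $s\ge2$. There are seminorms $\|\cdot\|_{G,k}$ on mode-$k$ slices, explicitly computable from $G$, with the following properties.*

*(a) $\|Z\|_{G,k}\le\|Z\|_F$.*

*(b) If $\xi$ has independent, centered, $1$-sub-Gaussian entries, then for all $t>0$,*
$$\mathbb P(\|\xi\|_{G,k}>t)\le(2s)^me^{-t^2/2}.$$

*(c) Suppose that for every $k$ we have $\|a_k\|\le1$, $\|b_k\|\le1$, $q_k(b_k)\le4m$ and $\|G_k(a_k-b_k)\|_{G,k}\le\eta$. Then*
$$|G(a_1,\dots,a_m)-G(b_1,\dots,b_m)|\le C(1+\eta)\log s.$$

Section EC.2 gives the construction and proof.

The proposition leaves two possibilities for a level. If its slice can be fitted by weights with small $q_k$, those weights are safe to use for prediction. Otherwise, unless the noise was unusually large, the level is informative and should become an anchor. The second case can occur only about $r\log r$ times.

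## 3. Algorithm

### 3.1 Tensor stage

Making all $md$ slices accurate simultaneously would cost a factor of $\log d$. We instead tolerate a small fraction of inaccurate slices and audit a level only when we are about to rely on it.

The design takes as inputs the noise level $\sigma$ and the parameter $\nu$ of Section 4.1. Upper bounds on both suffice. Let $M$ be the least positive integer with $M>m^2\nu\log_2(1+M)$, and set
$$s_0=\lceil8\nu\log(16m\nu)\rceil,\qquad s=s_0+M,\qquad D=\lceil d/M\rceil,$$
$$\delta=\frac1{40mM^3},\qquad \beta=\sqrt{2\log\big((2s)^m/\delta\big)}.$$

A run with replication number $n$ collects *readings*. A reading is $\sqrt n/\sigma$ times the average of $n$ fresh outcomes of one intervention. Anchor lists may contain repetitions, and different positions of an array always receive separate readings.

**Algorithm 1: Anchor search with replication number $n$.**

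For each $k$, draw a list $S_k$ of $s_0$ independent uniform levels. Then perform the following steps in epochs $t=1,\dots,M$.

1. **Measure.** Maintain a core $G$ with the average of $48s^{m-1}$ readings in each position. For each level $(k,i)$, maintain a slice $Y_{k,i}$ with one reading in each position. Measure only the positions that are new in this epoch, with one exception: a level that belonged to a candidate in the previous epoch receives an entirely new slice.

2. **Fit.** For each level $(k,i)$, let $b_k(i)$ be the vector of least norm satisfying
$$\|b\|\le1,\qquad q_k(b)\le4m,\qquad\|Y_{k,i}-G_k(b)\|_{G,k}\le3\beta+1. \tag{2}$$
If there is no such vector, *flag* the level.

3. **Audit.** Declare all levels active and draw $\Theta$ uniformly from $[D]$. In rounds $u=1,\dots,\Theta$, do the following.
   - The *candidate* is the first active flagged level, if there is one. Otherwise it is the intervention $x$, composed of active levels, that maximizes $G(b_1(x_1),\dots,b_m(x_m))$. Both choices use fixed orders to break ties. If neither exists, return an arbitrary intervention.
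   - If $u<\Theta$, measure one additional copy of the slice of each level in the candidate. Let $\overline Y_{k,i}$ be the average of that level's additional copies in this epoch. Deactivate the level if $\|Y_{k,i}-\overline Y_{k,i}\|_{G,k}>2\beta$.

4. **Act.** If the candidate of round $\Theta$ is an intervention, return it. If it is a flagged level $(k,i)$, append $i$ to $S_k$.

If all $M$ epochs finish, return an arbitrary intervention.

A run creates at most $md+mDM$ stored slices and $mDM$ audit copies. Each uses at most $s^{m-1}$ readings over its lifetime. Since $DM\le d+M$, a run uses at most $nN_0$ observations, where
$$N_0=(3md+2mM)s^{m-1}+48s^{2m-1}.$$

### 3.2 Two-stage algorithm

One run succeeds with constant probability. The full design repeats it at several precisions and compares the results directly.

**Algorithm 2: Two-stage design with budget $N$.**

Let $K=\lfloor N/(6N_0)\rfloor$. If $K=0$, recommend an arbitrary intervention. Otherwise set $n_j=\lceil K/j^2\rceil$ for $j\in[K]$.

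1. **Tensor stage.** For each $j$, run Algorithm 1 independently with $n=n_j$, and call its output $x^j$.
2. **Vector stage.** Test each $x^j$ another $n_j$ times, obtaining the sample mean $\widehat v_j$. Recommend the $x^j$ that maximizes $\widehat v_j-\sigma j^2/\sqrt K$.

Since $\sum_jn_j\le3K$, the total cost is at most $3K(N_0+1)\le N$.

## 4. Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Low rank and incoherence).** We have $\mathcal T=\mathcal C\times_1U_1\cdots\times_mU_m$, where each $U_k\in\mathbb R^{d\times r}$ has orthonormal columns and rows of squared norm at most $\nu/d$, with $\nu=\mu_0r$.

**Assumption 2 (Noise).** A test of $x$ returns $\mathcal T_x+\xi$. The noise is drawn afresh from a distribution that may depend on $x$ and satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Assumption 1 is the structural assumption of Wen et al. (2026). Summing the squared row norms shows that $r\le\nu$.

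### 4.2 Simple regret guarantees

#### 4.2.1 Worst-Case Performance

Define
$$L=\log(e\nu),\qquad H=d(\nu L)^{m-1}+(\nu L)^{2m-1}.$$

**Theorem 1 (Gap-independent bound).** *Under Assumptions 1 and 2, for every $m\ge3$ and $N\ge1$, Algorithm 2 satisfies*
$$\mathrm{SReg}_N\le C\sigma L^{3/2}\sqrt{\frac HN}+8\|\mathcal T\|_\infty e^{-cN/H}. \tag{3}$$

Section EC.1 contains the proof.

The second term accounts for the event that every run fails. It is absorbed by the first once $N\ge CH\log(e+\|\mathcal T\|_\infty/\sigma)$. For bounded $\nu$ and $\|\mathcal T\|_\infty/\sigma$, the regret is therefore $O(\sigma\sqrt{d/N})$ as soon as $N$ exceeds a constant multiple of $d$.

**Remark 1 (Comparison with the earlier bound).** With its logarithmic factors omitted, the bound in Theorem 1 of Wen et al. (2026) is
$$\sigma\sqrt{\frac{\mathrm{df}}{p_{\min}}}\,\frac{\|\mathcal T\|_\infty}{\lambda_{\min}}+\sigma\sqrt{\frac{K_{\rm II}}{N_{\rm II}}}. \tag{4}$$
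Here $\mathrm{df}=m(dr-r^2)+r^m\ge d$, and $p_{\min}\le N/d^m$ is the smallest sampling rate across rounds. The second stage has $K_{\rm II}$ surviving interventions and budget $N_{\rm II}\le N$.

The quantity $\lambda_{\min}$ must bound from below the $r$-th singular values of every subtensor that is completed. The last such subtensor has $2^mK_{\rm II}$ entries, so $\lambda_{\min}\le\sqrt{2^mK_{\rm II}}\,\|\mathcal T\|_\infty$. The product of the two terms in (4) is consequently at least $\sigma^22^{-m/2}d^{(m+1)/2}/N$. For every instance, switch round and budget split, (4) is thus at least
$$c\,\sigma d^{(m+1)/4}/\sqrt N.$$
In their regime of bounded $r$ and $\mu_0$, Theorem 1 improves this by a factor of $d^{(m-1)/4}$. It also dispenses with their completion and signal-strength assumptions.

#### 4.2.2 Minimax Optimality

Let
$$\rho_N=\sigma\sqrt{d\nu^{m-1}/N}.$$

**Theorem 2 (Lower bound).** *Let $m\ge2$, $\mu_0\ge4$ and $\nu\le d$, and let the noise be $\mathcal N(0,\sigma^2)$. For every $N\ge1$ and every design, some tensor satisfying Assumption 1 has*
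$$\mathrm{SReg}_N\ge2^{-m-4}\rho_N.$$
*This tensor can be chosen with multilinear rank exactly $(r,\dots,r)$, condition number one and $\|\mathcal T\|_\infty\le\rho_N$.*

**Corollary 1 (Minimax rate).** *Let $B\ge\sigma$, and let $R_N^\star$ be the minimax simple regret under Assumptions 1 and 2 and $\|\mathcal T\|_\infty\le B$. If $m\ge3$, $\mu_0\ge4$, $d\ge\nu^m$ and $N\ge CH\log(eB/\sigma)$, then*
$$2^{-m-4}\rho_N\le R_N^\star\le CL^{m+1}\rho_N.$$

Both results are proved in Section EC.3.

Regret $\varepsilon$ thus costs about $d(\mu_0r)^{m-1}\sigma^2/\varepsilon^2$ observations. A traffic plan based on $\mathrm{df}\asymp dr$ falls short by a factor of order $\mu_0^{m-1}r^{m-2}$ in the worst case. This does not contradict the theorem of Wen et al., which holds $r$ and $\mu_0$ fixed. Our condition $d\ge\nu^m$ is also implied, up to constants, by the condition $d\gtrsim\mu_0^mr^{2m-1}\kappa^6$ in the completion guarantee they invoke, where $\kappa$ is the condition number.

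**Remark 2 (Two factors).** The proof of Theorem 1 allows the matrices $U_k$ to have different numbers of columns, each at most $r$. A matrix can therefore be treated as a tensor with a third factor that has no effect. This gives the optimal rate $\sigma\sqrt{d/N}$ for $m=2$ and bounded $\nu$, but does not settle the dependence on $\nu$ in that case.

## 5. Implementation and Scope

The design uses singular value decompositions, the small semidefinite programs (2), and maximization over the $d^m$ predicted values. Its constants were chosen to simplify the proofs, and we make no empirical claims.

The upper and lower bounds differ by a power of $\log\nu$ and by a constant depending on $m$. When $d$ is much smaller than $\nu^m$, the cost of measuring the core dominates (3), and we do not determine the optimal dependence on $\nu$. Gap-dependent guarantees are not addressed here.

## References

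Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abbe, E., Fan, J., Wang, K., Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics* 48.

Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

Bhatia, R., Davis, C. (1993). More matrix forms of the arithmetic-geometric mean inequality. *SIAM Journal on Matrix Analysis and Applications* 14.

Cai, C., Li, G., Poor, H. V., Chen, Y. (2022). Nonconvex low-rank tensor completion from noisy data. *Operations Research* 70.

Caiafa, C., Cichocki, A. (2010). Generalizing the column–row matrix decomposition to multi-way arrays. *Linear Algebra and its Applications* 433.

Cohen, M., Musco, C., Pachocki, J. (2016). Online row sampling. arXiv:1604.05448.

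Krishnamurthy, A., Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. arXiv:1304.4672.

Kveton, B., Szepesvári, C., Rao, A., Wen, Z., Abbasi-Yadkori, Y., Muthukrishnan, S. (2017). Stochastic low-rank bandits. arXiv:1712.04644.

Lin, T.-C., Kim, I., Hsieh, M.-H. (2023). A new operator extension of strong subadditivity of quantum entropy. arXiv:2211.13372.

Luo, H., Ma, A., Stephan, L., Zhu, Y. (2026). Wedge sampling: Efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.

Ma, W., Xia, D. (2024). Statistical inference in tensor completion: Optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.

Sam, T., Chen, Y., Yu, C. L. (2023). Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 7.

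Stojanovic, S., Jedra, Y., Proutiere, A. (2023). Spectral entry-wise matrix estimation for low-rank reinforcement learning. arXiv:2310.06793.

Stojanovic, S., Jedra, Y., Proutiere, A. (2024). Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Wang, H., Chen, J., Wei, K. (2023). Implicit regularization and entrywise convergence of Riemannian optimization for low Tucker-rank tensor completion. *Journal of Machine Learning Research* 24.

Wen, X., Chen, X., Sun, W. W., Zhang, Y. (2026). Policy-aware design of large-scale factorial experiments. arXiv:2604.08804.

Zhang, A. (2019). Cross: Efficient low-rank tensor completion. *Annals of Statistics* 47.

Zhou, J., Hao, B., Wen, Z., Zhang, J., Sun, W. W. (2020). Stochastic low-rank tensor bandits for multi-dimensional online decision making. arXiv:2007.15788.

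---

# Electronic Companion: Proofs

Section EC.1 proves Theorem 1, Section EC.2 proves Proposition 1, and Section EC.3 proves Theorem 2 and Corollary 1. We use two inequalities from Tropp (2012).

**(F1)** Let $W$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$, with $\mathbb EW=\gamma I$. Then
$$\mathbb P(\lambda_{\min}(W)\le\gamma/2)\le re^{-\gamma/(8R)}.$$
This follows from Theorem 1.1 there.

**(F2)** Let $\xi_l$ be independent, centered and $1$-sub-Gaussian. Let $B_l$ be fixed $n_1\times n_2$ matrices with $\sum_l B_lB_l^\top\preceq vI$ and $\sum_l B_l^\top B_l\preceq vI$. Then
$$\mathbb P\Big(\Big\|\sum_l\xi_lB_l\Big\|>t\Big)\le(n_1+n_2)e^{-t^2/(2v)}.$$
This is Corollary 3.7 there, applied to the symmetric dilations, using $\mathbb Ee^{\theta\xi_l A}\preceq e^{\theta^2A^2/2}$ for symmetric $A$.

**Proof sketch (Theorem 1).**

*Step 1: Reliable measurements.* With constant probability the initial anchors represent every level, the core is accurate, and the audits screen out inaccurate slices while retaining the optimal levels.

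*Step 2: Termination.* Each added anchor at least doubles a product of determinants that has limited room to grow. The run must therefore return an intervention, and Proposition 1 certifies its value.

*Step 3: Amplification.* The vector stage performs almost as well as the first successful run.

## EC.1 Proof of Theorem 1

The definitions give $s\le C\nu L$, $\log s\le CL$, $\beta^2\le CL$ and $N_0\le CH$.

Consider one run of Algorithm 1. Put $\mathcal T'=\sqrt n\,\mathcal T/\sigma$, so that a reading of $x$ equals $\mathcal T'_x$ plus $1$-sub-Gaussian noise. Fix an optimal intervention $x^\star$.

In each epoch, let $G^\circ$ be the restriction of $\mathcal T'$ to the current anchors, and let $\Delta=G-G^\circ$. The forms $q_k$ and matrices $\Lambda_k$ refer to the measured core $G$. The *error* of level $(k,i)$ is the $\|\cdot\|_{G,k}$ seminorm of the noise in $Y_{k,i}$.

The following three lemmas are proved in Sections EC.1.1–EC.1.3.

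**Lemma 1 (Anchors and core).** *With probability at least $7/8$, the following hold in every epoch reached.*

*(i) There are vectors $\alpha_k(i)$ of norm at most one, supported on the initial anchors and unchanged across epochs apart from padding by zeros, such that the noiseless slice of $(k,i)$ is $G^\circ_k(\alpha_k(i))$ and*
$$\mathcal T'_x=G^\circ(\alpha_1(x_1),\dots,\alpha_m(x_m))\quad\text{for all }x.$$

*(ii) $\|\mathcal M_k(\Delta)\|\le1$ for every $k$.*

**Lemma 2 (Audits).** *With probability at least $7/8$, the following hold in every epoch reached.*

*(i) The levels of $x^\star$ have error at most $\beta$ and remain active.*

*(ii) Every level in the candidate of round $\Theta$ has error at most $3\beta$.*

**Lemma 3 (Few informative levels).** *On the event of Lemma 1, it is impossible that all $M$ epochs end by appending a level $(k,i)$ with $q_k(\alpha_k(i))>4m$.*

**One run.** Work on the events of Lemmas 1 and 2. By Proposition 1(a),
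$$\|\Delta_k(\alpha_k(i))\|_{G,k}\le\|\mathcal M_k(\Delta)\|\le1.$$
Every level with error at most $3\beta$ therefore satisfies
$$\|Y_{k,i}-G_k(\alpha_k(i))\|_{G,k}\le3\beta+1. \tag{5}$$
For such a level, $\alpha_k(i)$ meets the first and third constraints of (2). If the level is flagged, it follows that $q_k(\alpha_k(i))>4m$. By Lemma 2(ii), this applies to every appended level.

A candidate always exists, because the levels of $x^\star$ remain active. By Lemma 3, some epoch therefore ends with an intervention $\widehat x$ as its candidate. In that round no active level is flagged. Hence $x^\star$ is eligible, and its predicted value is at most that of $\widehat x$.

Let $x\in\{x^\star,\widehat x\}$. Combining (2) and (5) gives
$$\|G_k(\alpha_k(x_k)-b_k(x_k))\|_{G,k}\le6\beta+2\quad\text{for every }k.$$
Lemma 1(ii) also gives $|\Delta(\alpha_1(x_1),\dots,\alpha_m(x_m))|\le1$. By Proposition 1(c),
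$$|G(b_1(x_1),\dots,b_m(x_m))-\mathcal T'_x|\le C(6\beta+3)\log s+1\le CL^{3/2}.$$
Comparing the two interventions and undoing the scaling, we obtain
$$\mathbb P\big(\mathcal T_{x^\star}-\mathcal T_{\widehat x}\le C\sigma L^{3/2}/\sqrt n\big)\ge3/4. \tag{6}$$

**The vector stage.** Suppose $K\ge1$ and put $a=\sigma/\sqrt K$. Given the tensor stage, $\widehat v_j-\mathcal T_{x^j}$ is sub-Gaussian with variance proxy at most $a^2j^2$. Define
$$W=\max_{j\le K}\big(|\widehat v_j-\mathcal T_{x^j}|-aj^2\big)_+.$$
Then
$$\mathbb EW\le\sum_{j\ge1}2aj\int_j^\infty e^{-u^2/2}\,du\le2a\sum_{j\ge1}e^{-j^2/2}\le2a.$$
If index $l$ is selected, then for every $j$,
$$\mathcal T_{x^l}\ge\widehat v_l-al^2-W\ge\widehat v_j-aj^2-W\ge\mathcal T_{x^j}-2aj^2-2W.$$

Let $j^\star$ be the first run for which the event in (6) occurs, with $j^\star=\infty$ if there is none. Independence gives $\mathbb P(j^\star>j)\le4^{-j}$ for $j\le K$. When $j^\star\le K$, the regret is at most
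$$CL^{3/2}aj^\star+2a(j^\star)^2+2W.$$
Otherwise it is at most $2\|\mathcal T\|_\infty$. Taking expectations,
$$\mathrm{SReg}_N\le C\sigma L^{3/2}/\sqrt K+2\|\mathcal T\|_\infty4^{-K}.$$
Finally, $K\ge N/(12N_0)$ and $4^{-K}\le4\cdot4^{-N/(6N_0)}$, which gives (3). If $K=0$, the same bound on $4^{-K}$ shows that the second term of (3) alone bounds the regret. ∎

### EC.1.1 Proof of Lemma 1

(i) Let $\widetilde U_k$ consist of the rows of $U_k$ indexed by the initial anchors. The matrix $d\,\widetilde U_k^\top\widetilde U_k$ is a sum of independent positive semidefinite terms of norm at most $\nu$, and its mean is $s_0I$. By (F1),
$$\widetilde U_k^\top\widetilde U_k\succeq\frac{s_0}{2d}I\quad\text{for all }k,$$
except with probability $mre^{-s_0/(8\nu)}\le1/16$.

On this event, let $u^\top$ be row $i$ of $U_k$ and define
$$\alpha_k(i)=\widetilde U_k(\widetilde U_k^\top\widetilde U_k)^{-1}u.$$
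Then $\widetilde U_k^\top\alpha_k(i)=u$ and $\|\alpha_k(i)\|^2\le2\nu/s_0\le1$. Both identities in (i) follow from the Tucker representation.

(ii) Pad the noise array $\Delta$ of the last epoch reached with zeros, so that all its sides have length $s$. Earlier noise arrays are subarrays of it, so it suffices to treat this one.

Each position is filled at most once, and the decision to fill it precedes its readings. Given the past, its noise is sub-Gaussian with variance proxy $1/w$, where $w=48s^{m-1}$. For fixed unit vectors $y,z$, the quantity $y^\top\mathcal M_k(\Delta)z$ is thus a martingale sum whose squared coefficients total at most one. The exponential supermartingale bound gives
$$\mathbb P\big(y^\top\mathcal M_k(\Delta)z>1/2\big)\le e^{-w/8}.$$

Take $1/4$-nets of the two unit spheres, each of size at most $9^{s^{m-1}}$. The operator norm is at most twice the maximum over these nets. The failure probability is therefore at most
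$$m\,81^{s^{m-1}}e^{-6s^{m-1}}\le me^{-s}\le1/16.\qquad∎$$

### EC.1.2 Proof of Lemma 2

**Stored slices.** We first show that for every level $\ell$ and epoch $t$,
$$\mathbb P(\text{epoch }t\text{ is reached and }\ell\text{ has error}>\beta\text{ in it})\le M\delta. \tag{7}$$
This needs an argument because the seminorm depends on anchors chosen after part of the slice was observed.

Generate all randomness in advance. Use separate independent tables for the core, for each audit copy, and for each pair $(\ell,t_0)$, where $t_0$ is an epoch in which a stored slice of $\ell$ may be started. Audit tables are indexed by level, epoch and audit number. Each table contains an independent reading for every pair of an array position and an intervention.

Fix $t_0\le t$. Consider a modified run with the same randomness in which, from epoch $t_0$ onward, $\ell$ is always inactive and its stored slice is never read. This run is independent of table $(\ell,t_0)$.

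Suppose that the actual run reaches epoch $t$ with a slice of $\ell$ started in epoch $t_0$. Then $\ell$ belonged to no candidate in epochs $t_0,\dots,t-1$. Deactivating a level outside the candidate does not change the candidate, since ties are broken by fixed orders. By induction over rounds, the two runs make the same choices in these epochs. They therefore have the same anchors and core in epoch $t$.

On this event, the error of $\ell$ equals the modified run's seminorm, applied to the noise in those entries of table $(\ell,t_0)$ that the modified run's anchors specify. Given the modified run, these noise variables are independent and $1$-sub-Gaussian. By Proposition 1(b), their seminorm exceeds $\beta$ with probability at most $\delta$. Summing over $t_0$ proves (7).

**Audit copies.** Condition on the history through Step 2 of an epoch. For a level $(k,i)$, let $\zeta_h$ be the average noise in its first $h$ audit copies, whether or not they are eventually used. Applying Proposition 1(b) to $\sqrt h\,\zeta_h$ gives
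$$\sum_{h\ge1}\mathbb P(\|\zeta_h\|_{G,k}>\beta)\le(2s)^m\sum_{h\ge1}e^{-h\beta^2/2}\le2\delta. \tag{8}$$

A level with error at most $\beta$ can fail audit $h$ only if $\|\zeta_h\|_{G,k}>\beta$. By (7) and (8), statement (i) fails with probability at most $mM(M+2)\delta$.

For (ii), imagine auditing for all $D$ rounds, and treat a missing candidate as empty. The resulting sequence of candidates is independent of $\Theta$. A level with error above $3\beta$ is deactivated at its first audit $h$ with $\|\zeta_h\|_{G,k}\le\beta$. By (8), it belongs to at most $1+2\delta\le2$ candidates in expectation.

By (7), the expected number of such levels in an epoch is at most $mdM\delta$. The probability that one of them belongs to the candidate of round $\Theta$ is therefore at most
$$2mdM\delta/D\le2mM^2\delta.$$
Summing over epochs, the total failure probability is at most
$$mM(M+2)\delta+2mM^3\delta\le5mM^3\delta=1/8.\qquad∎$$

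### EC.1.3 Proof of Lemma 3

Define
$$\Gamma_j=I+\mathcal M_j(G^\circ)\mathcal M_j(G^\circ)^\top,\qquad\Phi=\sum_{j=1}^m\log\det\Gamma_j.$$

**Each addition increases $\Phi$.** Suppose we append $(k,i)$. Put $\alpha=\alpha_k(i)$ and $Z=G^\circ_k(\alpha)$, and let $\tau_j=\|\Gamma_j^{-1/2}\mathcal M_j(Z)\|_F^2$ for $j\ne k$.

Since $\|\mathcal M_j(\Delta)\|\le1$,
$$\Gamma_j\preceq3I+2\mathcal M_j(G)\mathcal M_j(G)^\top\preceq3\Lambda_j^2,$$
and hence $\Lambda_j^{-2}\preceq3\Gamma_j^{-1}$. Also $G_k(\alpha)=Z+\Delta_k(\alpha)$, with $\|\Delta_k(\alpha)\|_F\le1$. Thus
$$4m<q_k(\alpha)\le6\sum_{j\ne k}\tau_j+2(m-1),$$
so $\sum_{j\ne k}\tau_j\ge1$.

For $j\ne k$, the new anchor adds $\mathcal M_j(Z)\mathcal M_j(Z)^\top$ to $\Gamma_j$. This multiplies $\det\Gamma_j$ by at least $1+\tau_j$. It also adds a row to $\mathcal M_k(G^\circ)$, which cannot decrease $\det\Gamma_k$. Hence $\Phi$ increases by at least $\log2$.

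**The total increase is bounded.** After $M$ additions, the true core is the initial true core multiplied in each mode by a matrix $A_k$. This matrix is the identity with at most $M$ rows of norm at most one appended, so $\|A_k\|^2\le1+M$.

Each squared singular value of each matricization therefore grows by a factor of at most $(1+M)^m$. Each matricization has at most $r$ nonzero singular values, so $\Phi$ grows by at most $m^2r\log(1+M)$.

Together, the two bounds give $M\le m^2\nu\log_2(1+M)$, which contradicts the definition of $M$. ∎

## EC.2 Proof of Proposition 1

Put $P=\lceil\log_2s\rceil$. For an order-four tensor, let $\mathcal M_{1f}$ denote the matricization whose rows are indexed by modes $1$ and $f$. The next lemma, proved in Section EC.2.1, is the step that requires three factors.

**Lemma 4 (Splitting).** *Let $X$ have order four, with second side length at most $s$ and $\|\mathcal M_2(X)\|,\|\mathcal M_3(X)\|\le1$. Then $X=\sum_{p=1}^PX_p$, where for each $p$ there is $f_p\in\{2,3\}$ with*
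$$\|\mathcal M_{f_p}(X_p)\|\le1,\qquad\|\mathcal M_{1f_p}(X_p)\|\le2.$$

**Step 1: Decomposing the core.** Let $V_k=\Lambda_k^{-1}\mathcal M_k(G)$, so that $\|V_k\|\le1$. By (1), $q_k(b)=b^\top R_kb$, where
$$R_k=\sum_{j\ne k}\mathcal M_k(G\times_j\Lambda_j^{-1})\,\mathcal M_k(G\times_j\Lambda_j^{-1})^\top.$$

For Steps 1 and 2, use an orthonormal eigenbasis of $\Lambda_k$ in each mode, with eigenvalues $\lambda_{k,i}\ge1$. For nonempty $J\subseteq[m]$ and $j\in J$, define
$$F^{J,j}_{i_1\dots i_m}=\frac{\lambda_{j,i_j}}{\sum_{l\in J}\lambda_{l,i_l}^2}\,G_{i_1\dots i_m}.$$
Then
$$G=\sum_{j\in J}F^{J,j}\times_j\Lambda_j. \tag{9}$$
Let $X^{J,j}$ be obtained by multiplying $F^{J,j}$ by $(I+R_k)^{-1/2}$ in every mode $k\notin J$.

**Step 2: Bounding the matricizations.** We claim that
$$\|\mathcal M_k(X^{J,j})\|\le1\quad\text{for every }k\ne j. \tag{10}$$
Multiplication in any mode by a matrix of norm at most one cannot increase these norms.

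Suppose first that $k\notin J$. The matrix $\mathcal M_k(F^{J,j})$ arises from $\mathcal M_k(G\times_j\Lambda_j^{-1})$ by scaling its columns by the numbers $\lambda_{j,i_j}^2/\sum_{l\in J}\lambda_{l,i_l}^2\in[0,1]$. Hence
$$\mathcal M_k(F^{J,j})\mathcal M_k(F^{J,j})^\top\preceq R_k.$$
The factor $(I+R_k)^{-1/2}$ then gives (10).

Suppose next that $k\in J\setminus\{j\}$. For a column index $\omega=(i_l)_{l\ne k}$, put
$$w_\omega=\Big(\sum_{l\in J\setminus\{k\}}\lambda_{l,i_l}^2\Big)^{1/2}.$$
Then $\mathcal M_k(F^{J,j})$ arises from the matrix
$$Q_{i\omega}=(V_k)_{i\omega}\,\frac{\lambda_{k,i}w_\omega}{\lambda_{k,i}^2+w_\omega^2}$$
by scaling column $\omega$ by $\lambda_{j,i_j}/w_\omega\le1$.

For unit vectors $y,z$, set $y_i(t)=\lambda_{k,i}e^{-t\lambda_{k,i}^2}y_i$ and $z_\omega(t)=w_\omega e^{-tw_\omega^2}z_\omega$. Both $\int_0^\infty\|y(t)\|^2dt$ and $\int_0^\infty\|z(t)\|^2dt$ equal $1/2$. By Cauchy–Schwarz,
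$$|y^\top Qz|=\Big|\int_0^\infty y(t)^\top V_kz(t)\,dt\Big|\le\frac12.$$
This proves (10).

**Step 3: Defining the seminorms.** View $X^{J,j}$ as an order-four tensor. Its first mode is $j$, its second and third are the two lowest-numbered other modes, and its fourth merges the rest. The fourth has length one if $m=3$.

By (10), Lemma 4 applies and yields pieces $X_p$. Let $A_i^{J,j,p}$ be the matrix obtained from $X_p$ by fixing the first index at $i$ and using mode $f_p$ for the rows. The lemma says that
$$\sum_iA_i^{J,j,p}(A_i^{J,j,p})^\top\preceq I,\qquad\sum_i(A_i^{J,j,p})^\top A_i^{J,j,p}\preceq4I. \tag{11}$$
Define
$$\|Z\|_{G,j}=\frac12\max_{J\ni j,\ p\le P}\Big\|\sum_i(V_j\operatorname{vec}Z)_i\,A_i^{J,j,p}\Big\|. \tag{12}$$

**Step 4: Properties (a) and (b).** Fix $J,j,p$ and drop the superscripts. The first inequality in (11) gives $\|\sum_iy_iA_i\|\le\|y\|$ for every $y$. Since $\|V_j\|\le1$, property (a) follows.

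For (b), the matrix in (12) with $Z=\xi$ equals $\sum_\omega\xi_\omega B_\omega$, where $B_\omega=\sum_i(V_j)_{i\omega}A_i$. Because $\|V_j\|\le1$, every vector $y$ satisfies
$$\sum_\omega\|B_\omega y\|^2\le\sum_i\|A_iy\|^2,$$
and the same holds for the transposes. By (11), (F2) applies with $v=4$.

There are $2^{m-1}P$ pairs $(J,p)$, and each matrix has at most $s$ rows and $s^{m-2}$ columns. Hence
$$\mathbb P(\|\xi\|_{G,j}>t)\le2^{m-1}P(s+s^{m-2})e^{-t^2/2}\le(2s)^me^{-t^2/2}.$$

**Step 5: Property (c).** Put $g_k=a_k-b_k$. Expand $G(a_1,\dots,a_m)$ multilinearly, and apply (9) to the term in which $g_k$ appears exactly for $k\in J$. This gives
$$G(a_1,\dots,a_m)-G(b_1,\dots,b_m)=\sum_{J\ne\emptyset}\sum_{j\in J}X^{J,j}(y_1,\dots,y_m),$$
where the arguments of the term $(J,j)$ are
$$y_j=\Lambda_jg_j,\qquad y_k=g_k\ \ (k\in J\setminus\{j\}),\qquad y_k=(I+R_k)^{1/2}b_k\ \ (k\notin J).$$

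For $k\ne j$, the hypotheses give $\|y_k\|\le\sqrt{1+4m}$. In mode $j$, the definition of $\Lambda_j$ gives
$$y_j=\Lambda_j^{-1}g_j+V_j\operatorname{vec}G_j(g_j).$$
The first summand has norm at most $2$. By (10), it contributes at most $2(1+4m)^{(m-1)/2}$ in absolute value. For the second summand, split $X^{J,j}$ into its $P$ pieces and use (12). Its contribution is at most $2P\eta(1+4m)^{(m-1)/2}$.

Summing over the $m2^{m-1}$ pairs $(J,j)$ proves (c). ∎

### EC.2.1 Proof of Lemma 4

Set $W_0=X$. Take $f_p=2$ for odd $p$ and $f_p=3$ for even $p$. Using a singular value decomposition of $\mathcal M_{1f_p}(W_{p-1})$, write
$$W_{p-1}=X_p+W_p,$$
where $X_p$ collects the singular values at most $2$ and $W_p$ collects those above $2$. In particular, $\|\mathcal M_{1f_p}(X_p)\|\le2$.

In this matricization the two parts have orthogonal row spaces and orthogonal column spaces. Both their row Gram matrices and their column Gram matrices therefore add. Taking partial traces gives, for $f\in\{2,3\}$,
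$$\mathcal M_f(W_{p-1})\mathcal M_f(W_{p-1})^\top=\mathcal M_f(X_p)\mathcal M_f(X_p)^\top+\mathcal M_f(W_p)\mathcal M_f(W_p)^\top.$$
By induction, the mode-2 and mode-3 matricizations of every $X_p$ and $W_p$ have norm at most one. It remains to show that $W_P=0$.

We claim that $\|W_{p+1}\|_F\le\|W_p\|_F/4$ for $p\ge1$. By symmetry, assume that $p$ is odd. The two singular value decompositions can be written as
$$W_p(i_1,i_2,i_3,i_4)=\sum_uA_u(i_1,i_2)\,Y_u(i_3,i_4),$$
$$W_{p+1}(i_1,i_2,i_3,i_4)=\sum_vB_v(i_1,i_3)\,Z_v(i_2,i_4).$$
In the Frobenius inner product, the families $(A_u)$ and $(B_v)$ are orthonormal. The families $(Y_u)$ and $(Z_v)$ are orthogonal, and their members have norm above $2$.

Since
$$\sum_u\|Y_u\|_F^2A_u^\top A_u=\mathcal M_2(W_p)\mathcal M_2(W_p)^\top\preceq I,$$
we have $\sum_uA_u^\top A_u\preceq I/4$. The mode-3 bound for $W_{p+1}$ likewise gives $\sum_vB_v^\top B_v\preceq I/4$.

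As $X_{p+1}$ is orthogonal to $W_{p+1}$,
$$\begin{aligned}\|W_{p+1}\|_F^2=\langle W_p,W_{p+1}\rangle&=\sum_{u,v}\langle A_uZ_v,\,B_vY_u\rangle\\&\le\Big(\sum_{u,v}\|A_uZ_v\|_F^2\Big)^{1/2}\Big(\sum_{u,v}\|B_vY_u\|_F^2\Big)^{1/2}\\&\le\tfrac14\|W_{p+1}\|_F\|W_p\|_F.\end{aligned}$$
This proves the claim. The overlap estimate just used is a version of Lemma 1 of Lin et al. (2023).

Finally, $\|W_1\|_F\le\|X\|_F\le\sqrt s$, so $\|W_P\|_F\le4^{1-P}\sqrt s\le2$. A nonzero $W_P$ would have Frobenius norm above $2$. Hence $W_P=0$. ∎

## EC.3 Proof of Theorem 2

**Construction.** Put $b=\lceil d/\nu\rceil\le2d/\nu$. Choose disjoint sets $I_1,\dots,I_{r-1}\subset[d]$ of size $b$, and let $A$ contain the remaining levels. Since $\mu_0\ge4$, we have $|A|\ge d/2\ge2$. Set
$$a=\sqrt{\nu/2},\qquad w=|A|-1+a^2,\qquad\theta=\sigma\sqrt{\frac d{2^{m+1}\nu N}}.$$
For $z\in A^m$, let $u_k=\mathbf 1_A+(a-1)e_{z_k}$ and define
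$$\mathcal T^z=\theta\,u_1\otimes\cdots\otimes u_m-\theta\Big(\frac wb\Big)^{m/2}\sum_{l=1}^{r-1}\mathbf 1_{I_l}^{\otimes m}.$$

The vectors in each mode have disjoint supports, and $\|u_k\|^2=w$. Every matricization therefore has exactly $r$ nonzero singular values, all equal to $\theta w^{m/2}$.

The normalized vectors form factor matrices whose squared row norms are at most $\max\{a^2/w,1/b\}\le\nu/d$. Thus Assumption 1 holds. Since $w/b\le3\nu/2$, we also have
$$\|\mathcal T^z\|_\infty\le\theta(3\nu/2)^{m/2}\le\rho_N.$$

Entries outside $A^m$ are nonpositive. The unique optimum is $z$, with value $\theta a^m=2^{-m-1/2}\rho_N$. Since $a\ge\sqrt2$, every other intervention has regret at least
$$(1-2^{-1/2})\,2^{-m-1/2}\rho_N\ge2^{-m}\rho_N/5. \tag{13}$$

**Information bound.** Define $\mathcal T^0$ by replacing every $u_k$ with $\mathbf 1_A$ and leaving the second term unchanged. Let $\mathbb P_z$ and $\mathbb P_0$ be the laws of the experiment and its recommendation under $\mathcal T^z$ and $\mathcal T^0$.

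The two tensors agree outside $A^m$. For $x\in A^m$, use $(y-1)^2\le y^2-1$ for $y\ge1$ and average over uniform $z\in A^m$:
$$\operatorname*{avg}_z(\mathcal T^z_x-\mathcal T^0_x)^2\le\theta^2\Big[\Big(1+\frac{a^2-1}{|A|}\Big)^m-1\Big]\le\theta^2\big[(1+\nu/d)^m-1\big]\le\frac{2^m\theta^2\nu}d.$$

Let $N_x$ be the number of tests of $x$. The chain rule for relative entropy gives
$$\operatorname*{avg}_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=\frac1{2\sigma^2}\sum_x\mathbb E_0[N_x]\operatorname*{avg}_z(\mathcal T^z_x-\mathcal T^0_x)^2\le\frac14.$$
By the inequalities of Pinsker and Jensen,
$$\operatorname*{avg}_z\mathbb P_z(J_N=z)\le|A|^{-m}+\sqrt{1/8}\le\frac14+\sqrt{1/8}<\frac23.$$
For some $z$, the design therefore errs with probability above $1/3$. By (13), its simple regret is at least $2^{-m}\rho_N/15\ge2^{-m-4}\rho_N$. ∎

### EC.3.1 Proof of Corollary 1

Since $N\ge H\ge d\nu^{m-1}$, the tensors in Theorem 2 satisfy $\|\mathcal T\|_\infty\le\rho_N\le\sigma\le B$. This gives the lower bound.

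For the upper bound, the budget condition with $C$ large enough gives
$$Be^{-cN/H}\le\sigma e^{-cN/(2H)}\le C\sigma\sqrt{H/N}.$$
The condition $d\ge\nu^m$ gives $H\le2d\nu^{m-1}L^{2m-1}$. Substituting both into (3) yields $\mathrm{SReg}_N\le CL^{m+1}\rho_N$. ∎
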